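# THE EXACT PRICE OF A MISSING EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecast that moves its own outcome may have no calibrated value: when a group of agents switches on at a threshold, the residual can jump from $-u<0$ to $v>0$. A recent paper learns the best attainable forecast in such a gap with excess loss $O(T^{2/3})$. It leaves open the true rate and its relation to worlds in which the jump is smoothed. We answer both questions for scalar forecasts, a monotone response with one jump and Lipschitz pieces, and Gaussian noise of known variance $\sigma^2$.

Let $\rho=|v-u|/(v+u)>0$. We give a learner with excess at most $(c^*+o(1))\ln T$, where $c^*=2\sigma^2\max\{1/\rho,\,2\rho\}$. No consistent learner, meaning one with subpolynomial excess in every gap world, does better outside a null set of thresholds. The first term is the two-armed bandit constant. The second is larger once one residual exceeds $3+2\sqrt2$ times the other in size. It arises because observations spent on finding the threshold cannot also verify it.

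Logarithmic excess has a further price. Smooth the jump over width $h$ with a kernel that has a bounded density and finite moments of all orders. At almost every threshold, a consistent learner with excess $c\ln T$ in the gap pays at least $h^{-\kappa+o(1)}$ by time $1/h$ in the smoothed world, where $\kappa=2\sigma^2\rho/(c-2\sigma^2\rho)$. This exponent is attained for every $c\ge c^*$. By contrast, the worst-case excess over gap worlds with uniformly bounded residuals and slopes is $\Theta(\sqrt T)$, and attaining it is compatible with polylogarithmic regret after smoothing.

## 1 INTRODUCTION

A congestion forecast may have little effect until it reaches the level at which a fleet changes route. Just below that level the forecast is too low, and just above it the forecast is too high. This is performative prediction (Perdomo et al., 2020) without a fixed point. The most accurate forecasts lie next to the threshold, on the side with the smaller error.

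*The Strategic Cost of Rationality* (Anonymous, 2026; henceforth SCR) derives this gap from agents of discrete types. Its Theorem C.23 learns the better side with excess $O(T^{2/3})$. Its Open Problem 6 likens the choice of side to a two-armed bandit and asks for a better algorithm and a lower bound. Its Open Problem 7 asks when a slightly smoothed world stops behaving like a gap. We show that one inequality governs both problems.

After fixing the model (Section 2), we bound how closely a learner can approach the threshold with a given number of rounds on the worse side. The resulting lower bound can exceed the bandit constant by a factor approaching two (Section 3). A learner that scans from the better side matches it (Section 4). The same inequality says how narrow a calibrated window must be to escape notice. This gives an exact frontier between loss in the gap and loss after smoothing (Section 5).

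In short: *a learner that rarely crosses the threshold cannot know precisely where it is, and so is slow to discover that the jump was a steep slope.*

**What is borrowed and what is new.** The bound $2\sigma^2/\rho$ is the argument of Lai & Robbins (1985). Scanning from the safe side comes from Kleinberg & Leighton (2003). Separate charges for sending a message and confirming it are familiar from feedback coding (Burnashev, 1976). We add the resolution inequality, the constant $c^*$ with the dimension of its exceptional set, and the smoothing frontier. The $\sqrt T$ rate uses standard tools and is included for contrast. Appendices A–C prove the results of Sections 3–5, in that order.

## 2 WORLDS WITH A GAP

In round $t$ the learner publishes $\hat p_t\in\mathcal P=[0,P]$ and sees $y_t=\mu-\Phi(\hat p_t)+\eta_t$. The response $\Phi$ is nondecreasing, and the $\eta_t$ are independent $N(0,\sigma^2)$. With the residual $r(p):=p+\Phi(p)-\mu$, the observed error is

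$$z_t:=\hat p_t-y_t=r(\hat p_t)-\eta_t .$$

We identify a *world* with its residual, a function satisfying $r(q)-r(p)\ge q-p$ for $p<q$. Learners may randomise. They know $P$ and $\sigma$ but not the horizon. Their *excess* is

$$\mathcal E_T(r):=\sum_{t\le T}\mathbb E\,e(\hat p_t),\qquad e(p):=r(p)^2-\inf_{\mathcal P}r^2 .$$

It is nondecreasing in $T$. When $r$ has a root, it is the regret of SCR.

**Gap worlds.** A *gap world* has a threshold $x\in(0,P)$, is Lipschitz on $[0,x)$ and on $(x,P]$, and satisfies $r(x-)=-u<0<v=r(x+)$ and $r(x)\in\{-u,v\}$. These are conditions (G1)–(G6) of SCR. The *sides* are $\{r<0\}$ and $\{r>0\}$.

The world is *untied* if $u\ne v$. The side corresponding to $\min(u,v)$ is then *cheap* and the other is *costly*. In a tie both sides count as cheap. We have

$$e(p)\ge2\min(u,v)\,|p-x|\ \text{ on }\mathcal P,\qquad e(p)\ge|v^2-u^2|\ \text{ on the costly side}.\tag{2.1}$$

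A learner is *consistent* if $\mathcal E_T(r)=o(T^a)$ for every $a>0$ and every gap world $r$.

**Moving the threshold.** Fix Lipschitz worlds $r_0\le r_1$ and an open interval $X\subset(0,P)$ on which $r_0<0<r_1$. For $x\in X$, let $r^x$ equal $r_0$ on $[0,x)$ and $r_1$ on $[x,P]$. We call $(r^x)_{x\in X}$ a *threshold family* and write $\mathbb P_x$ for the law of play in $r^x$.

Here $u=-r_0(x)$ and $v=r_1(x)$, so at most one $x$ is tied. The discrete-type model of SCR has $r_i(p)=p+G_{k+i}p^2-\mu$, and varying $x$ amounts to varying a participation cost.

Table 1: Notation in a gap world.

| Symbol | Meaning |
|---|---|
| $\rho=\lvert v-u\rvert/(v+u)$ | asymmetry of the gap |
| $D=(u+v)^2/(2\sigma^2)$ | divergence between the two sides of the jump |
| $N_T$ | number of rounds $t\le T$ on the costly side |
| $d_T=\min_{t\le T}\lvert\hat p_t-x\rvert$ | closest approach to the threshold |
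| $c^*=2\sigma^2\max\{1/\rho,2\rho\}$ | the optimal constant |

Note that $|v^2-u^2|/D=2\sigma^2\rho$. *How many costly rounds does a consistent learner need?*

## 3 FINDING IS NOT VERIFYING

**Theorem 3.1 (Resolution inequality; Appendix A.2).** *Fix a threshold family and a consistent learner. Let $s\in(0,1]$, and let $\pi$ be a finite Borel measure on $X$ with $\pi(I)\le C|I|^s$ for all intervals $I$, such as Lebesgue measure with $s=1$. Then for $\pi$-almost every $x$, every $\zeta>0$ and every $0<\nu<(1+s\zeta)/D$,*

$$\mathbb P_x\big(N_T\le\nu\ln T,\ \ d_T\le T^{-\zeta}\big)\to0\qquad\text{along }T=2^k .$$

Informally, for $s=1$ the theorem says that $DN_T$ must be at least $\ln T+\ln(1/d_T)$. The first term pays for ruling out a threshold further away, and the second pays for the location. They add because a learner that tries many locations has many chances to mistake noise for a jump.

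**Theorem 3.2 (Lower bound; Appendix A.3).** *Let the learner be consistent.*

*(i) In every untied gap world, $\liminf_T\mathcal E_T/\ln T\ge2\sigma^2/\rho$.*

*(ii) In every threshold family and for every $s\in(0,1]$, the set*

$$\big\{x\in X:\ \liminf_T\mathcal E_T(r^x)/\ln T<2\sigma^2(1+s)\rho(x)\big\}$$

*has zero $s$-dimensional Hausdorff measure.*

*In particular, $\liminf_T\mathcal E_T(r^x)/\ln T\ge c^*$ for Lebesgue-almost every $x\in X$.*

Theorem 3.1 and part (ii) use consistency only within the family. They therefore hold even for a learner who is told both $r_0$ and $r_1$.

**Why comparing two worlds is not enough.** Suppose $u<v$. Any world $r'$ that agrees with $r$ on the cheap side and offers a smaller loss has $r'(x+)<u$. A round just beyond $x$ thus carries divergence at least $(v-u)^2/(2\sigma^2)$ against it. The pairwise testing program of Graves & Lai (1997) consequently has value $2\sigma^2/\rho$.

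This value is below $c^*$ exactly when $\rho>1/\sqrt2$, that is, when $v/u>3+2\sqrt2$. One instance in SCR's Table 7 has $u=0.1$ and $v=1.115$. There the bandit constant is $2.39\sigma^2$, while $c^*=3.34\sigma^2$.

The bound is a maximum of two costs. *Can the same costly rounds pay for both?*

## 4 CERTIFY OR RESTART

The learner keeps a *bracket*, an ordered pair $(a,b)$ meant to straddle the threshold with the *anchor* $a$ on the cheap side. In each epoch it walks from $a$ toward $b$ in small steps, until a block of errors is too large to come from the anchor's side or from a cheaper one.

Fix $\beta\ge1$ and put

$$t_j=2^{j^2},\quad k_j=\lceil\beta j^2\rceil+j,\quad w_j=P2^{-k_j},\quad M_j=w_{j-1}/w_j,\quad\delta_j=4^{-j},\quad\epsilon_j=j^{-1/8}.$$

A *block* repeats one forecast, and $\bar z$ denotes its average error. In epoch $j$ a *long block* has $j^4$ rounds. A *sign test at level $\gamma$* repeats one forecast until the sum of its $m$ errors so far has absolute value at least $\sigma\sqrt{2m\ln(4m^2/\gamma)}$. It then reports the sign of that sum.

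**Algorithm 4.1 (Certify or restart, $\mathsf{CR}(\beta)$).** Start from $(a,b)=(0,P)$. In epoch $j=1,2,\dots$, let $\xi:=\operatorname{sgn}(b-a)$.

1. **Measure.** Play a long block at $a$ and set $\hat u:=-\xi\bar z$. Play $\lceil\sqrt j\rceil$ rounds at $b$ and set $\theta:=\xi\bar z-2\epsilon_j$. If $\hat u<\epsilon_j$ or $\theta<\hat u+2\epsilon_j$, go to Step 3. Otherwise set
$$n:=\left\lceil2\sigma^2\max\left\{\frac{\ln(2M_j/\delta_j)}{(\theta+\hat u-\epsilon_j)^2},\ \frac{\ln(2/\delta_j)}{(\theta-\hat u-\epsilon_j)^2}\right\}\right\rceil.\tag{4.1}$$
2. **Scan.** Let $q_i:=a+\xi iw_j$. For $i=1,\dots,M_j$:
   - Play $n$ rounds at $q_i$. If $\xi\bar z\ge\theta$, raise an *alarm*: set $(a,b):=(q_{i-1},q_i)$ and go to Step 4.
   - Otherwise play a long block at $q_i$. If it has $\xi\bar z\ge0$, go to Step 3.

   If the list is exhausted, go to Step 3.
3. **Restart.** Bisect $\mathcal P$ a total of $k_j$ times, with a sign test at level $e^{-j^3}$ at each midpoint. Keep the left half after a positive report and the right half after a negative one. Play a long block at each endpoint of the final interval. Let $a$ be an endpoint with the smaller $|\bar z|$, and $b$ the other.
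4. **Exploit.** Play $a$ for $t_j$ rounds.

**Theorem 4.2 (Upper bound; Appendices B.1–B.3).** *For every $\beta\ge1$, the learner $\mathsf{CR}(\beta)$ has the following properties.*

*(i) In every gap world $\mathcal E_T=O(\ln^3T)$, so the learner is consistent.*

*(ii) In every untied gap world,*

$$\limsup_T\frac{\mathcal E_T}{\ln T}\le2\sigma^2\max\{1/\rho,\ (1+\beta)\rho\}.$$

*(iii) In every $L$-Lipschitz world with a root and $|r|\le B$, for all $T\ge2$,*

$$\mathcal E_T\le CL^{1/\beta}e^{C\sqrt{\ln L}}+C\ln^3T,$$

*where $C$ depends only on $(\beta,\sigma,P,B)$.*

So $\mathsf{CR}(1)$ attains $c^*$ in every untied gap world, without knowing $x$, $u$, $v$ or a Lipschitz constant. The exceptional sets in Theorem 3.2 cannot be removed.

**Proposition 4.3 (Favoured thresholds; Appendix B.4).** *Let $s\in[0,1]$, $C_S\ge1$ and $S\subset(0,P)$. Suppose that, whenever $0<w'\le w$, the part of $S$ in any interval of length $w$ can be covered by at most $C_S(w/w')^s$ intervals of length $w'$. Then some consistent learner has*

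$$\limsup_T\mathcal E_T/\ln T\le2\sigma^2\max\{1/\rho,\ (1+s)\rho\}$$

*in every untied gap world with threshold in $S$.*

A single point satisfies the hypothesis with $s=0$, and a middle-interval Cantor set satisfies it with $s$ equal to its dimension. In the factor $1+s$, the $1$ pays for verification and $s$ is the dimension of the set searched.

A larger $\beta$ locates the threshold more precisely than the gap requires. *What is the extra precision good for?*

## 5 WHEN THE EQUILIBRIUM RETURNS

Let $\Psi$ be a distribution function with a bounded density and finite moments of all orders, such as the Gaussian or the logistic. Following Proposition C.12 of SCR, smooth a threshold family by

$$r^{x,h}(p):=r_0(p)+\big(r_1(p)-r_0(p)\big)\,\Psi\big((p-x)/h\big).$$

Since $r_0\le r_1$, this is a world. It is bounded uniformly in $h$. For small $h$ it is $O(1/h)$-Lipschitz and has a root.

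**Theorem 5.1 (The smoothing frontier; Appendix C.1).** *Fix a threshold family and $\Psi$ as above. For untied $x$ and finite $c\ge c^*$, put*

$$\kappa:=\frac{2\sigma^2\rho}{c-2\sigma^2\rho}\in(0,1].$$

*(i) For every consistent learner and almost every $x$, if $\limsup_T\mathcal E_T(r^x)/\ln T\le c$, then as $h\to0$,*

$$\mathcal E_T(r^{x,h})\ge h^{-\kappa+o(1)}\qquad\text{for all }T\ge1/h .$$

*(ii) For every untied $x$ and every finite $c\ge c^*$, the consistent learner $\mathsf{CR}(1/\kappa)$ has $\limsup_T\mathcal E_T(r^x)/\ln T\le c$ and, as $h\to0$,*

$$\mathcal E_T(r^{x,h})\le h^{-\kappa-o(1)}+C\ln^3T\qquad\text{for all }T\ge2 .$$

*The constant $C$ is independent of $h$ and $T$, and the $o(1)$ terms are independent of $T$.*

At the optimal constant $c=c^*$ the exponent is

$$\kappa=\min\Big\{1,\ \frac{(v-u)^2}{4uv}\Big\}.$$

The cost of smoothing thus depends on how much the learner is willing to lose in a true gap. At almost every threshold, any logarithmic budget makes it polynomial in $1/h$ for a consistent learner. Worst-case optimality carries no such penalty.

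**Proposition 5.2 (The worst case; Appendix C.2).** *Fix $B\ge P$ and $L_0\ge1$. Over gap worlds with $|r|\le B$ and $L_0$-Lipschitz pieces, the minimax excess is $\Theta(\sqrt T)$. One learner attains this rate and also has $\mathcal E_T\le C\ln^3(LT)$, for $T\ge2$, in every $L$-Lipschitz world with a root and $|r|\le B$. Here $C$ depends only on $(\sigma,P,B)$.*

## 6 RELATED WORK AND LIMITS

**Regret at a discontinuity.** Apart from SCR, the closest results concern pricing. Kleinberg & Leighton (2003) treat one valuation without noise. For two valuations with revenue gap $\Delta$, Cesa-Bianchi et al. (2019) obtain regret of order $(1/\Delta+\log\log T)\log T$. They also show that worst-case and instance-wise guarantees conflict with three valuations. Other models with jumps appear in den Boer & Keskin (2020) and Mehta et al. (2023). These works bound orders of growth. In our model the lower bound on the leading constant is what determines the smoothing exponent.

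**Instance optimality.** Graves & Lai (1997) and Dong & Ma (2023) attain the pairwise testing constant under regularity conditions, the latter for finite decision sets. We borrow their pattern of estimating, testing and falling back on a safe procedure. Theorem 3.2 shows that this constant need not be attainable on a continuum with a jump. Its almost-everywhere form follows the pattern of Rissanen (1986). Hadiji (2019) gives a different adaptation frontier, between smoothness classes.

**Noisy search and coding.** Karp & Kleinberg (2007), Gretta & Price (2024) and Lazzaro & Pike-Burke (2025) locate a threshold when all queries count equally. In a gap, queries on one side are almost free. That is the setting of capacity per unit cost (Verdú, 1990), and our scan resembles the pulse-position codes used there. Theorem 3.1 is an analogue of the converse of Burnashev (1976). Bisection with sequential sign tests appears in Frazier et al. (2019).

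**Limits.** We treat one scalar forecast, one jump, and Gaussian noise of known variance. The constants are asymptotic, and Algorithm 4.1 is not tuned for practical horizons. For tied gaps and fixed Lipschitz worlds we prove only $O(\ln^3T)$ for this algorithm. In the latter, SCR's stochastic approximation gives $O(\ln T)$. The lower half of the frontier uses the moment assumption on $\Psi$, and we make no claim for heavy-tailed smoothing.

## A FINDING IS NOT VERIFYING: PROOFS

### A.1 Change of measure

**Lemma A.1.** *For worlds $r,r'$, let $\Delta_t:=r(\hat p_t)-r'(\hat p_t)$ and $V_T:=\sum_{t\le T}\Delta_t^2/(2\sigma^2)$. Let $A$ be an event of the first $T$ rounds on which $V_T\le K$, for a constant $K$. Then for every $\lambda>1$,*

$$\mathbb P_r(A)^{\lambda/(\lambda-1)}\le e^{\lambda K}\,\mathbb P_{r'}(A).$$

*Proof.* Under $r'$, the log-likelihood ratio of $r$ to $r'$ is $\Lambda=-V_T-\sigma^{-2}\sum_t\Delta_t\eta_t$. Each $\Delta_t$ is fixed before $\eta_t$ is drawn, so

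$$\mathbb E_{r'}\exp\big(\lambda\Lambda-\lambda(\lambda-1)V_T\big)=1 .$$

Hence $\mathbb E_{r'}[e^{\lambda\Lambda}\mathbf 1_A]\le e^{\lambda(\lambda-1)K}$. Hölder's inequality gives

$$\mathbb P_r(A)=\mathbb E_{r'}[e^\Lambda\mathbf 1_A]\le e^{(\lambda-1)K}\,\mathbb P_{r'}(A)^{(\lambda-1)/\lambda}.\qquad\square$$

### A.2 The resolution inequality

*Proof of Theorem 3.1.* The tied threshold, if any, is $\pi$-null. We treat thresholds with $u<v$, whose costly side is the right one. For $u>v$, exchange left and right throughout.

**Step 1 (one reference world).** Fix rationals $\zeta,\nu>0$ and rationals $x_1<x_2<x'$ in $X$ such that $u<v$ on $[x_1,x']$ and

$$\nu\bar D<1+s\zeta,\qquad\bar D:=\max_{[x_1,x']}\frac{(r_1-r_0)^2}{2\sigma^2}.$$

Choose $\lambda>1$ with $\lambda\nu\bar D<1+s\zeta$. Let $n:=\lfloor\nu\ln T\rfloor$, with $T$ large enough that $n<T/2$. For $x\in I:=[x_1,x_2]$, let $A_x$ be the event that at most $n$ forecasts lie in $[x,P]$ and some forecast lies within $T^{-\zeta}$ of $x$.

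The worlds $r^x$ and $r^{x'}$ differ only on $[x,x')$. So $V_T\le n\bar D$ on $A_x$, and Lemma A.1 gives

$$\mathbb P_x(A_x)^{\lambda/(\lambda-1)}\le T^{\lambda\nu\bar D}\,\mathbb P_{x'}(A_x).\tag{A.1}$$

**Step 2 (verification).** Every $A_x$ is contained in the event $H$ that at least $T/2$ forecasts are at most $x_2$. By (2.1), each such forecast has excess bounded below by a positive constant in the world $r^{x'}$. Consistency and Markov's inequality give $\mathbb P_{x'}(H)\le T^{-1+o(1)}$.

**Step 3 (location).** On $A_x$, a forecast nearest to $x$ is either one of the at most $n$ forecasts in $[x,P]$ or the largest forecast below $x$. It is therefore among the $n+1$ largest forecasts.

So, for each transcript, the set of $x\in I$ for which $A_x$ occurs is covered by $n+1$ intervals of length $2T^{-\zeta}$. This set is empty outside $H$. By Fubini's theorem,

$$\int_I\mathbb P_{x'}(A_x)\,\pi(dx)\le C(n+1)(2T^{-\zeta})^s\,\mathbb P_{x'}(H)\le T^{-1-s\zeta+o(1)}.$$

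**Step 4 (summation).** With (A.1),

$$\int_I\mathbb P_x(A_x)^{\lambda/(\lambda-1)}\,\pi(dx)\le T^{\lambda\nu\bar D-1-s\zeta+o(1)}.$$

This is summable along $T=2^k$. Hence $\mathbb P_x(A_x)\to0$ along that sequence for $\pi$-almost every $x\in I$.

Discard the null sets for all the countably many rational choices. Take a remaining $x$ and real $\zeta,\nu$ as in the theorem. By continuity of $r_1-r_0$, there is an admissible rational choice with $x\in I$, a slightly smaller $\zeta$ and a slightly larger $\nu$. Its event contains the event of the theorem. $\square$

### A.3 The lower bound

*Proof of Theorem 3.2.* **(i)** By symmetry let $u<v$. Fix $v'\in(0,u)$, and obtain the gap world $r'$ by subtracting $v-v'$ from $r$ on the right side. In $r'$ the left side is costly.

Let $A$ be the event that at most $\nu\ln T$ rounds are played on the right. Consistency gives $\mathbb P_{r'}(A)\le T^{-1+o(1)}$. On $A$ we have $V_T\le\nu(v-v')^2\ln T/(2\sigma^2)$. If $\nu<2\sigma^2/(v-v')^2$, Lemma A.1 with $\lambda$ close to $1$ gives $\mathbb P_r(A)\to0$. By (2.1),

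$$\liminf_T\mathcal E_T/\ln T\ge2\sigma^2(v^2-u^2)/(v-v')^2 .$$

Let $v'\uparrow u$.

**(ii)** The set is Borel, because $x\mapsto\mathcal E_T(r^x)$ is Borel. It contains no tied threshold. We use Frostman's lemma (Mattila, 1995, Theorem 8.8): a Borel subset of $\mathbb R$ with positive $s$-dimensional Hausdorff measure carries a probability measure $\pi$ with $\pi(I)\le C|I|^s$ for all intervals $I$.

Suppose the set had positive measure. It would then contain an $x$ at which the conclusion of Theorem 3.1 holds. For $\zeta<1$, (2.1) and consistency give

$$\mathbb P_x(d_T>T^{-\zeta})\le\frac{\mathcal E_T(r^x)}{2\min(u,v)\,T^{1-\zeta}}\to0 .$$

So $\mathbb P_x(N_T\le\nu\ln T)\to0$ along powers of two, whenever $\nu<(1+s\zeta)/D$. By (2.1), $\mathcal E_T\ge(1-o(1))\,|v^2-u^2|\,\nu\ln T$ along that sequence. Monotonicity of $\mathcal E_T$ extends this to all $T$.

Letting $\zeta\uparrow1$ and $\nu\uparrow(1+s)/D$ gives $\liminf_T\mathcal E_T/\ln T\ge2\sigma^2(1+s)\rho$, a contradiction. $\square$

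## B CERTIFY OR RESTART: PROOFS

### B.1 Facts that hold in every world

**Lemma B.1 (Sign tests).** *Let a sign test at level $\gamma<1$ at the forecast $p$ last $\tau$ rounds, and put $\ell_m:=\ln(4m^2/\gamma)$. If $r(p)\ne0$, it reports the wrong sign with probability at most $\gamma$. In all cases*

$$r(p)^2\,\mathbb E\min(\tau,T)\le r(p)^2+8\sigma^2(\ell_T+1).$$

*If $|r(p)|\ge r_{\min}>0$, then $\mathbb E\tau\le C(1+\ln(1/\gamma))$, with $C$ depending only on $r_{\min}/\sigma$.*

*Proof.* A wrong report requires the sum of the first $m$ noise terms to reach $\sigma\sqrt{2m\ell_m}$ in absolute value for some $m$. This has probability at most $\sum_m\gamma/(2m^2)<\gamma$.

If $m\,r(p)^2\ge8\sigma^2\ell_m$, the stopping boundary is at most $m|r(p)|/2$. Then $\mathbb P(\tau>m)\le\exp(-m\,r(p)^2/(8\sigma^2))$. Sum this bound over such $m$, and bound the other terms by $1$, to obtain both expectations. $\square$

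Write $(a_j,b_j)$ for the bracket after epoch $j$. Its width is $w_j$. We use three counts.

- We have $\log_2M_j=2\beta j+O(1)$. Also $n\le Cj^{5/4}$, since both denominators in (4.1) are at least $\epsilon_j^2$.
- Steps 1–2 of epoch $j$ last at most $H_j:=Cj^4M_j\le C't_{j-1}$ rounds.
- At most $J:=1+\sqrt{\log_2T}$ epochs begin by time $T$.

Call a block *accurate* if its average noise is at most $\epsilon_j/2$ in absolute value. Let $F_j$ be the event that, in epoch $j$, some long block is inaccurate or some sign test at a nonzero residual is wrong. Conditionally on the earlier epochs,

$$\mathbb P(F_j)\le k_je^{-j^3}+2(M_j+3)e^{-j^{15/4}/(8\sigma^2)}\le Ce^{-j^3/2}.\tag{B.1}$$

Let $G_j$ be the event that epoch $j$ raises an alarm at a point $q$ of one of two kinds:

- $\xi r(q)\le-\hat u+\epsilon_j$;
- $q$ is the first point of the list with $\xi r(q)>0$, and $\xi r(q)\le\hat u+\epsilon_j$.

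Condition on everything up to the end of Step 1. By the Gaussian tail bound and (4.1), each point of the first kind raises an alarm with probability at most $\delta_j/(2M_j)$. The point of the second kind, if there is one, does so with probability at most $\delta_j/2$. Hence, conditionally on the earlier epochs,

$$\mathbb P(G_j)\le\delta_j.\tag{B.2}$$

The constants in the three counts and in (B.1) depend only on $\beta$ and $\sigma$.

### B.2 Gap worlds

Fix a gap world with $|r|\le B$ and $L$-Lipschitz pieces. Then $e$ is $2BL$-Lipschitz on each side. Constants in this subsection may depend on the world.

Call a bracket *correct* if its endpoints lie on opposite sides and its anchor is on a cheap side. A correct bracket $(a_j,b_j)$ has $e(a_j)\le2BLw_j$. Choose $j_0$ so that for all $j>j_0$,

$$Lw_{j-1}\le\epsilon_j/4,\qquad\epsilon_j<\min(u,v),\qquad 2\epsilon_j<|u-v|\ \text{ if }u\ne v .$$

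**Lemma B.2 (One epoch).** *Let $j>j_0$. Whatever the old bracket, the following hold outside $F_j$.*

*(a) Steps 1–2 spend at most $Cj^4$ rounds on the side opposite to $a_{j-1}$.*

*(b) After an alarm, $a_j$ is on the same side as $a_{j-1}$, and the new bracket is correct unless $G_j$ occurs.*

*(c) After a restart, the new bracket is correct.*

*Proof.* Write $a=a_{j-1}$.

**(a)** If the scan runs, then $\xi r(a)\le-\hat u+\epsilon_j/2<0$. So points on the opposite side have $\xi r\ge\min(u,v)>\epsilon_j$, and an accurate long block there has $\xi\bar z>0$. The scan therefore stops at the first opposite point, if not earlier. The count is at most $\lceil\sqrt j\rceil+n+j^4$.

**(b)** By the proof of (a), the predecessor of the alarm point $q$ is on the side of $a$. Points of the list on that side have $\xi r\le-\hat u+3\epsilon_j/4$. So outside $G_j$, the point $q$ is the first opposite point, and

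$$|r(q)|>\hat u+\epsilon_j\ge|r(a)|+\epsilon_j/2 .$$

Since $|q-x|\le w_j$, the limit of $|r|$ at $x$ from the side of $q$ is at least $|r(q)|-\epsilon_j/4>|r(a)|$. The limit from the side of $a$ is at most $|r(a)|$. Hence the side of $a$ is cheap.

**(c)** We have $r(0)<0<r(P)$, and correct sign tests keep the endpoints on opposite sides. The final values of $|\bar z|$ are within $3\epsilon_j/4$ of $u$ and $v$ respectively. The comparison therefore selects a cheap side. $\square$

*Proof of Theorem 4.2(i)–(ii).* By Lemma B.1, the epochs up to $j_0$ have finite expected length. They cost $O(1)$.

**Step 1 (exploitation).** Let $g_j:=\mathbb E\,e(a_j)$. Lemma B.2 and the conditional bounds (B.1)–(B.2) give, for $j>j_0$,

$$g_j\le2BLw_j+\delta_j\,(g_{j-1}+2BLw_{j-1})+CB^2e^{-j^3/2}.\tag{B.3}$$

Put $Y_j:=t_jg_j$. Since $t_j\delta_j=t_{j-1}/2$,

$$Y_j\le\tfrac12Y_{j-1}+2BL\,(t_jw_j+t_{j-1}w_{j-1})+CB^22^{-j}.$$

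Iterating and summing,

$$\sum_{j\ge j_0}Y_j\le2B^2t_{j_0}+8BL\sum_{j\ge j_0}t_jw_j+CB^2.\tag{B.4}$$

As $\beta\ge1$, we have $t_jw_j\le P2^{-j}$. So all exploitation steps together have finite expected excess.

**Step 2 (other bounded costs).** In Steps 1–2 of the algorithm, the rounds on the side of $a_{j-1}$ have expected excess at most

$$H_j\,(g_{j-1}+2BLw_{j-1})\le C\,(Y_{j-1}+2BL\,t_{j-1}w_{j-1}).\tag{B.5}$$

This is summable. So is the contribution $B^2H_j\mathbb P(F_j)$ of those steps on $F_j$.

**Step 3 (a crude bound on the rest).** Let $Z_j$ be the remaining excess in epoch $j$. It comes from the rounds counted in Lemma B.2(a) and from a restart. Given the history at its start, a restart has expected length at most $Ck_jj^3+2j^4\le Cj^5$, by Lemma B.1. Hence $\mathbb EZ_j\le Cj^5$, and $\mathcal E_T=O(J^6)=O(\ln^3T)$. This proves (i).

**Step 4 (the constant).** Let $u\ne v$, and write $u_*=\min(u,v)$ and $v_*=\max(u,v)$. Call epoch $j$ *typical* if all of the following hold:

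- the old bracket is correct, and $G_j$ does not occur;
- the block at $b$ and all long blocks in Steps 1–2 are accurate;
- the $n$-round block at the first opposite point, if played, is accurate.

This event is decided before any restart in epoch $j$.

Suppose the old bracket is correct and both measurements are accurate. Then

$$|\hat u-u_*|\le\epsilon_j,\qquad v_*-3\epsilon_j\le\theta\le v_*-\epsilon_j .$$

So for large $j$ the scan runs, and uniformly on this event

$$n=(1+o(1))\,2\sigma^2\max\Big\{\frac{1+\beta}{(u+v)^2},\ \frac1{(v-u)^2}\Big\}\,2j\ln2.\tag{B.6}$$

In a typical epoch the scan passes every point on the anchor's side. It raises an alarm at the first opposite point, because there $\xi\bar z\ge v_*-\epsilon_j/2>\theta$. There is no restart, and

$$Z_j\le(n+\lceil\sqrt j\rceil)\,\big(|v^2-u^2|+2BLw_{j-1}\big).$$

It remains to bound the probability of an atypical epoch. By Lemma B.2, the old bracket is incorrect with probability at most $\delta_{j-1}+\mathbb P(F_{j-1})$. The block at $b$ is inaccurate with probability at most $2\exp(-j^{1/4}/(8\sigma^2))$. The same bound covers the $n$-round block, since $n\ge\sqrt j$ by (B.6). With (B.1)–(B.2), an epoch is atypical with probability at most $C\exp(-j^{1/4}/C)$.

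By Step 3, atypical epochs contribute at most $\sum_jCj^5\exp(-j^{1/4}/C)<\infty$. Finally $\sum_{j\le J}2j\ln2=(1+o(1))\ln T$. Multiplying (B.6) by $|v^2-u^2|$ and summing gives (ii). $\square$

### B.3 Worlds with a root

*Proof of Theorem 4.2(iii).* Constants now depend only on $(\beta,\sigma,P,B)$. Necessarily $L\ge1$. Let $j_0:=\lceil\sqrt{(\log_2L)/\beta}\,\rceil+j_1$, where $j_1$ is an integer depending only on $P$. Then $L\le t_{j_0}^\beta$, so for $j\ge j_0$,

$$Lw_j\le P2^{-j}(t_{j_0}/t_j)^\beta\le P2^{-j}\,t_{j_0}/t_j.\tag{B.7}$$

Choose $j_1$ so that this gives $Lw_{j-1}\le\epsilon_j/4$ for all $j>j_0$.

**The same recursion.** Almost surely, a sign test can run forever only at the root. All later losses then vanish, and we define all later anchors to be the root.

Let $j>j_0$ and suppose $F_j$ does not occur. Every point of the old bracket has $\xi r\le-\hat u+\epsilon_j$, so any alarm implies $G_j$. A restart produces a closed interval containing the root, and then $e(a_j)\le BLw_j$. Since $e=r^2$ is $2BL$-Lipschitz on all of $\mathcal P$, inequalities (B.3) and (B.4) hold again. The bound (B.5) now covers every round of Steps 1–2.

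**Total.** Steps 1, 2 and 4 of the epochs up to $j_0$ last at most $Ct_{j_0}$ rounds. By (B.4), (B.5) and (B.7), the same steps in later epochs cost at most $Ct_{j_0}$ in total. Moreover $t_{j_0}\le CL^{1/\beta}e^{C\sqrt{\ln L}}$.

By Lemma B.1, the restarts up to time $T$ cost at most

$$C\sum_{j\le J}\big(k_j(j^3+\ln T)+j^4\big)\le C\ln^3T.\qquad\square$$

### B.4 Favoured thresholds

*Proof of Proposition 4.3.* Modify $\mathsf{CR}(1)$ as follows. The points $q_i$ cut the bracket into closed cells of length $w_j$. Keep in the list only those $q_i$, $i\ge1$, that are endpoints of a cell meeting $S$. There are at most $M_j':=4C_SM_j^s$ of them. Use $M_j'$ in place of $M_j$ in (4.1). Accept an alarm at $q_i$ only if $q_{i-1}$ is the anchor or belongs to the list, and restart otherwise.

The bounds (B.1)–(B.2) hold for the shorter list. So does Lemma B.2, with "alarm" meaning an accepted alarm. Steps 1–3 of the proof in Appendix B.2 then show that the learner is consistent.

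Suppose $x\in S$ and the old bracket is correct. The cell whose endpoints lie on opposite sides contains $x$. So its far endpoint is in the list, and an alarm there is accepted. Step 4 of that proof applies with $\ln(2M_j'/\delta_j)=(1+s)\,2j\ln2+O(1)$. This replaces $1+\beta$ by $1+s$ in (B.6). $\square$

## C WHEN THE EQUILIBRIUM RETURNS: PROOFS

### C.1 The frontier

*Proof of Theorem 5.1.* Put $\beta:=1/\kappa\ge1$, so that

$$c=2\sigma^2\rho(1+\beta)=|v^2-u^2|\,(1+\beta)/D .$$

**(i)** Take an untied $x$ at which Theorem 3.1 holds for Lebesgue measure. Fix $\zeta'>\zeta>\beta$, and choose $\nu$ with $(1+\beta)/D<\nu<(1+\zeta)/D$.

*The learner stays away from the threshold.* By (2.1) and Markov's inequality,

$$\liminf_T\mathbb P_x(N_T\le\nu\ln T)\ge1-\frac{1+\beta}{\nu D}=:2\omega>0 .$$

By Theorem 3.1, the event $A:=\{d_T>T^{-\zeta}\}$ has $\mathbb P_x(A)\ge\omega$ for all large powers of two $T$.

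*Away from the threshold, smoothing is invisible.* Given small $h$, let $T$ be the largest power of two not exceeding $h^{-1/\zeta'}$. Then $T\le1/h$. On $A$, every forecast satisfies $|\hat p_t-x|/h>h^{\zeta/\zeta'-1}$, which is a positive power of $1/h$.

The tails of $\Psi$ decay faster than any power. So for small $h$, on $A$ we have $|r^{x,h}(\hat p_t)-r^x(\hat p_t)|\le h$ for all $t\le T$, and $V_T\le Th^2/(2\sigma^2)\le1$. Lemma A.1 with $\lambda=2$ shows that $A$ has probability at least $\omega^2e^{-2}$ in the smoothed world.

*The loss.* The smoothed world has a root, so

$$\mathcal E_T(r^{x,h})\ge\omega^2e^{-2}\,T\,\big(\min(u,v)-h\big)^2\ge C^{-1}h^{-1/\zeta'} .$$

Excess is nondecreasing in the horizon, and $\zeta'>\beta$ was arbitrary. This proves (i).

**(ii)** Since $c\ge2\sigma^2/\rho$, the constant in Theorem 4.2(ii) equals $c$. Theorem 4.2(iii) with $L=O(1/h)$ gives the bound in the smoothed world. $\square$

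### C.2 The worst case

*Proof of Proposition 5.2.* **Lower bound.** Let $\Delta:=\sigma/\sqrt{2T}$, with $T$ large enough that $\Delta<P/4$. Define

$$r_\pm(p):=\begin{cases}p-3P/4,&p<P/2,\\ p-P/4\pm\Delta,&p\ge P/2.\end{cases}$$

Both worlds are in the class. The right side is costly in $r_+$ and the left side in $r_-$. Each costly round has excess at least $P\Delta/4$, and $V_T\le1$ always.

Let $A$ be the event that at least $T/2$ rounds are on the left. Either $\mathbb P_{r_+}(A^c)\ge1/2$, or Lemma A.1 with $\lambda=2$ gives $\mathbb P_{r_-}(A)\ge e^{-2}/4$. One of the two worlds therefore has excess $\Omega(T\Delta)=\Omega(\sqrt T)$.

**The learner.** We use the following guarantee for MOSS (Audibert & Bubeck, 2009; Lattimore & Szepesvári, 2020, Theorem 9.1). For two Gaussian arms of variance $\sigma^2$, mean difference $\Delta'$ and known horizon $m$, its regret is at most $C\sigma\sqrt m+\Delta'$, with $C$ absolute.

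Work in phases of lengths $m=2,4,8,\dots$. In each phase, bisect $\mathcal P$ a total of $k:=\lceil m^{1/3}\rceil+\log_2m$ times, using sign tests at level $m^{-2}$. Spend any remaining rounds running MOSS on the two endpoints, with reward $z_t$ at the left one and $-z_t$ at the right one.

By Lemma B.1, each test costs at most $C\ln m$ within the phase. Some test is wrong with probability at most $k/m^2\le C/m$, which adds $O(1)$.

**Gap worlds.** The tests cost $O(k\ln m)=O(\sqrt m)$. If they finish and are all correct, the endpoints lie on opposite sides, within $P/m$ of $x$. The mean reward at each endpoint is then $-|r|$, and the better endpoint has excess at most $2BL_0P/m$.

Differences in $r^2$ are at most $2B$ times differences in $|r|$. So the phase costs $O(\sqrt m)$, uniformly over the class. Summing over phases gives $O(\sqrt T)$.

**Worlds with a root.** Phases with $m^{1/3}<\log_2L$ have total length $O(\ln^3L)$. In any other phase, $k':=\lceil\log_2L\rceil+\log_2m\le k$. After $k'$ correct tests, all further forecasts in the phase lie within $P/(Lm)$ of the root. Together they cost at most $P^2/m$.

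The phase therefore costs $O(k'\ln m)$. Summing over the $O(\ln T)$ phases gives $O(\ln^3(LT))$. $\square$
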